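\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand\Re{\operatorname{Re}}
\newcommand\He{\operatorname{He}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the DC Gain Condition for Feedback
Interconnections of Negative Imaginary Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Flexible structures with colocated force actuators and position sensors
are negative imaginary systems, and their robust control rests on the
following theorem. Let $G$ be negative imaginary with no pole at the
origin and let $H$ be strictly negative imaginary, both proper and
real-rational, with $G(\infty)H(\infty)=0$ and $H(\infty)\geq0$. Then
their positive feedback interconnection is internally stable if and only
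if $\lambda_{\max}(G(0)H(0))<1$. Earlier proofs use state-space
characterizations of negative imaginary systems or general stability
theorems for quadratic constraints. We give a short proof of both
directions from the fact that inversion preserves positive realness.
Its main analytic tool is the minimum principle for harmonic functions.
The transfer function matrices need not be symmetric, and $G$ may have
nonzero imaginary-axis poles with singular residues.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Lightly damped resonances limit the accuracy of nanopositioners, scanning
probe microscopes and other flexible structures, and a design model never
contains all of them. If force actuators are colocated with position
sensors, however, the frequency response satisfies
$j(G(j\omega)-G(j\omega)^*)\geq0$ for $\omega>0$ however many modes are
present. \citet{LP08} built the theory of negative imaginary (NI) systems
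on this property; see also \citet{PL10}.

\begin{figure}
\centering
\begin{tikzpicture}[>=stealth]
\node[draw,minimum width=14mm,minimum height=7mm] (G) at (0,0) {$G(s)$};
\node[draw,minimum width=14mm,minimum height=7mm] (H) at (0,-1.3) {$H(s)$};
\node[draw,circle,inner sep=1pt] (a) at (-2,0) {$+$};
\node[draw,circle,inner sep=1pt] (b) at (2,-1.3) {$+$};
\draw[->] (-3.1,0) -- node[above] {$w_1$} (a);
\draw[->] (a) -- node[above] {$u_1$} (G);
\draw[->] (G) -| node[above,pos=0.25] {$y_1$} (b);
\draw[->] (3.1,-1.3) -- node[below] {$w_2$} (b);
\draw[->] (b) -- node[below] {$u_2$} (H);
\draw[->] (H) -| node[below,pos=0.25] {$y_2$} (a);
\end{tikzpicture}
\caption{An NI plant $G$ in positive feedback with a strictly negative
imaginary controller $H$.}\label{fig:loop}
\end{figure}

The central result of the theory concerns the loop in
Fig.~\ref{fig:loop}, where $G$ is NI with no pole at the origin, $H$ is
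strictly negative imaginary (SNI), and both are proper and real-rational.
Provided that $G(\infty)H(\infty)=0$ and $H(\infty)\geq0$, the loop is
internally stable exactly when
\begin{equation}\label{eq:dc}
\lambda_{\max}(G(0)H(0))<1 .
\end{equation}
The eigenvalues of $G(0)H(0)$ are real under these assumptions, and
$\lambda_{\max}$ is the largest one. This DC gain condition has been
applied, for instance, to piezoelectric tube scanners \citep{BM09} and to
strings of coupled subsystems \citep{CH10}.

The result is due to \citet{LP08} for stable $G$. \citet{XPL10} extended
it to plants with poles on the imaginary axis, and \citet{GMP17} repaired
a gap in the sufficiency proof of that extension. The repair uses two
lemmas of Kalman--Yakubovich--Popov type, a chain of Schur complements,
the derivative of a Lyapunov function and an analysis of the imaginary
closed-loop eigenvalues. A state-space treatment that also removes the
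assumptions at infinity is given by \citet{LC17}.

The earlier work closest to this paper is that of \citet{KPR18}, who
obtain sufficiency in the frequency domain and also allow irrational
transfer functions. They construct multipliers on three frequency ranges,
combine them, and apply an integral quadratic constraint theorem for
marginally stable systems, which rests on a homotopy argument.
\citet{KL25} give further general criteria in terms of
frequency-dependent quadratic constraints.

In this paper, both directions are derived from a single identity for the
closed-loop transfer function matrix $T=H(I-GH)^{-1}$, namely
\begin{equation}\label{eq:key}
(sT)^{-1}=(sH)^{-1}-\frac{G}{s}.
\end{equation}
The first term on the right is positive real. The second term, $-G/s$,
passes the classical test for positive realness except possibly for the
sign of its residue at the origin. The sum is therefore positive real
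exactly when its own residue $H(0)^{-1}-G(0)$ is positive semidefinite,
and \eqref{eq:dc} says that this residue is positive definite. Inverting
the sum then excludes closed-loop poles from the open right half plane.

No Kalman--Yakubovich--Popov lemma, Lyapunov function, Nyquist criterion
or homotopy is needed, and no earlier result on NI systems is assumed.
The test for positive realness is proved as well, so that we rely only on
the minimum principle and elementary facts about minimal realizations.

\section{Preliminaries}

All transfer function matrices are $m\times m$ and real-rational. We
write $\He X=(X+X^*)/2$. The notation $X\geq0$ ($X>0$) means that $X$ is
Hermitian and positive semidefinite (definite).

\begin{definition}\label{def:ni}\citep{XPL10,GMP17}.
A proper transfer function matrix $G$ is NI if:
\begin{enumerate}
\item[1)] $G$ has no poles in $\Re s>0$ or at $s=0$;
\item[2)] $j(G(j\omega)-G(j\omega)^*)\geq0$ whenever $\omega>0$ and
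$j\omega$ is not a pole;
\item[3)] each pole $j\omega_0$ with $\omega_0>0$ is simple, and
$R_0=\lim_{s\to j\omega_0}(s-j\omega_0)sG(s)\geq0$.
\end{enumerate}
\end{definition}

\begin{definition}\citep{LP08}.
A proper transfer function matrix $H$ is SNI if it has no poles in
$\Re s\geq0$ and $j(H(j\omega)-H(j\omega)^*)>0$ for all $\omega>0$.
\end{definition}

We have $\He[j\omega X]=\frac{\omega}{2}j(X-X^*)$, and replacing $\omega$
by $-\omega$ conjugates the entries of $j\omega G(j\omega)$ and
$j\omega H(j\omega)$. Hence an NI matrix $G$ and an SNI matrix $H$
satisfy
\begin{equation}\label{eq:axis}
\He[j\omega G(j\omega)]\geq0,\qquad \He[j\omega H(j\omega)]>0
\end{equation}
for all real $\omega\neq0$, where the first inequality omits the poles of
$G$. In particular, $H(j\omega)$ is invertible for $\omega\neq0$. Thus
$H^{-1}$ exists as a rational matrix and is analytic at these points.

\begin{definition}
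A transfer function matrix $F$, proper or not, is positive real (PR) if
$\He F(s)\geq0$ at every point of $\Re s>0$ that is not a pole.
\end{definition}

By continuity, it is enough to check this at all but finitely many
points. If $\det F\not\equiv0$, the identity
\begin{equation}\label{eq:inv}
\He[F^{-1}]=F^{-1}\,(\He F)\,(F^{-1})^*
\end{equation}
therefore shows that \emph{$F$ is PR if and only if $F^{-1}$ is PR}.

The following test is classical; see \citet[Theorem~2.7.2]{AV73}. By the
residue at $\infty$ we mean $\lim_{s\to\infty}F(s)/s$. The proof uses the
minimum principle in this form: a harmonic function on $\Re s>0$ is
nonnegative if its lower limit is nonnegative at every point of
$j\mathbb{R}\cup\{\infty\}$ \citep[Section~X.1]{Con78}.

\begin{lemma}\label{lem:pr}
A transfer function matrix $F$ is PR if and only if:
\begin{enumerate}
\item[(a)] $F$ has no poles in $\Re s>0$;
\item[(b)] $\He F(j\omega)\geq0$ for all but finitely many real $\omega$;
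\item[(c)] every pole of $F$ on $j\mathbb{R}\cup\{\infty\}$ is simple and
has residue $R\geq0$.
\end{enumerate}
\end{lemma}

\begin{pf}
Near a point $p$, put $z=s-p$, or $z=1/s$ if $p=\infty$. For
$p\in j\mathbb{R}\cup\{\infty\}$, the signs of $\Re z$ and $\Re s$ agree.

Suppose that $F$ is PR. Then (b) holds by continuity. At a pole $p$ with
$\Re p\geq0$ or $p=\infty$, write $F=z^{-k}(R+O(z))$ with $k\geq1$ and
$R\neq0$. Letting $z\to0$ along the ray $\arg z=\theta$ gives
\[
\He[e^{-jk\theta}R]\geq0 .
\]
This holds for all $\theta$ if $\Re p>0$. Otherwise it holds for
$|\theta|<\pi/2$, and so also for $\theta=\pm\pi/2$. Choose
$v\in\mathbb{C}^m$ with $v^*Rv\neq0$. The number $e^{-jk\theta}v^*Rv$
cannot turn through more than $\pi$ while keeping a nonnegative real
part, which rules out both $\Re p>0$ and $k\geq2$. Now $\theta=\pm\pi/2$
gives $R=R^*$, and $\theta=0$ gives $R\geq0$.

Conversely, assume (a)--(c). At any $p\in j\mathbb{R}\cup\{\infty\}$,
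write $F=R/z+F_p$, where $F_p$ is analytic at $p$ and $R\geq0$ may be
zero. Then
\[
\He F=\Re(1/z)\,R+\He F_p .
\]
The first term vanishes on the imaginary axis, so (b) gives
$\He F_p(p)\geq0$. In $\Re s>0$ the first term is positive semidefinite.
For each $v\in\mathbb{C}^m$, the harmonic function $\Re[v^*F(s)v]$ on
$\Re s>0$ thus has a nonnegative lower limit at $p$. By the minimum
principle, $F$ is PR. \hfill$\square$
\end{pf}

Now connect minimal realizations of $G$ and $H$ as in
Fig.~\ref{fig:loop}. If $G(\infty)H(\infty)=0$, the loop is well posed.
It is called \emph{internally stable} if all eigenvalues of the
closed-loop system matrix lie in $\Re s<0$. The next lemma is the usual
reduction to one closed-loop transfer function matrix in the absence of
unstable pole-zero cancellations; compare \citet[Chapter~5]{ZDG96}.

\begin{lemma}\label{lem:T}
Let $G$ be NI and $H$ be SNI, with $G(\infty)H(\infty)=0$. The loop is
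internally stable if and only if
\[
T=H(I-GH)^{-1}=(H^{-1}-G)^{-1}
\]
has no poles in $\Re s\geq0$.
\end{lemma}

\begin{pf}
The system from $(w_1,w_2)$ to $(y_1,y_2)$ arises from a minimal
realization of $\operatorname{diag}(G,H)$ by well-posed static output
feedback, which preserves controllability and observability. The
closed-loop eigenvalues are therefore the poles of its transfer function
matrix
\[
\begin{bmatrix} G+GTG & GT\\ TG & T\end{bmatrix}.
\]
This proves necessity. If $T$ has no poles in $\Re s\geq0$, the other
blocks can have poles there only at poles $j\omega_0\neq0$ of $G$. But
$H^{-1}$ is analytic at such a point, and hence so are
\begin{gather*}
GT=H^{-1}T-I,\qquad TG=TH^{-1}-I,\\
G+GTG=H^{-1}(TG).
\end{gather*}
This proves sufficiency. \hfill$\square$
\end{pf}

The last lemma relates the DC gain condition to the right-hand side of
\eqref{eq:key}. Put
\[
Y=(sH)^{-1},\qquad Z=Y-G/s .
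\]

\begin{lemma}\label{lem:Z}
Let $G$ be NI and $H$ be SNI, with $H(\infty)\geq0$. Then $H(0)>0$, the
eigenvalues of $G(0)H(0)$ are real, and $K=H(0)^{-1}-G(0)$ has the
following properties:
\begin{enumerate}
\item[1)] $K>0$ if and only if $\lambda_{\max}(G(0)H(0))<1$;
\item[2)] $K\geq0$ if and only if $Z$ is PR.
\end{enumerate}
\end{lemma}

\begin{pf}
By \eqref{eq:axis} and $H(\infty)\geq0$, the matrix $sH$ satisfies
(a)--(c). So it is PR, and so is its inverse $Y$. By (c) for $Y$, the
matrix $H^{-1}=sY$ is analytic at the origin with a positive semidefinite
value. Since $H$ is also analytic there, $H(0)>0$.

Letting $\omega\downarrow0$ in Definition~\ref{def:ni} gives
$j(G(0)-G(0)^T)\geq0$. This matrix has zero diagonal, so it vanishes and
$K$ is symmetric. The matrix $I-G(0)H(0)=KH(0)$ is similar to
$H(0)^{1/2}KH(0)^{1/2}$. Its eigenvalues are therefore real, and they are
all positive if and only if $K>0$. This proves 1).

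At $s=j\omega\neq0$ we have $-1/s=s/\omega^2$. Hence \eqref{eq:axis} and
\eqref{eq:inv} give
\begin{equation}\label{eq:Zaxis}
\He Z(j\omega)\geq\He Y(j\omega)>0
\end{equation}
whenever $\omega\neq0$ and $j\omega$ is not a pole of $G$. For the same
reason, the residue of $-G/s$ at a pole $j\omega_0$ with $\omega_0>0$ is
$R_0/\omega_0^2\geq0$, and the residue at $-j\omega_0$ is its complex
conjugate. These poles are simple, and $-G/s$ has no poles in $\Re s>0$
or at $\infty$. As $Y$ is PR, it follows that $Z$ satisfies (a), (b) and
(c), except possibly for (c) at the origin. There $Z-K/s$ is analytic,
so 2) follows from Lemma~\ref{lem:pr}. \hfill$\square$
\end{pf}

\section{Main results}

We can now prove Theorem~1 of \citet{GMP17}. The hypothesis
$H(\infty)\geq0$ is misprinted there as $N(\infty)\geq0$; it appears
correctly in the corollary of that paper.

\begin{theorem}\label{th:main}
Let $G$ be NI and $H$ be SNI, with $G(\infty)H(\infty)=0$ and
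$H(\infty)\geq0$. If $\lambda_{\max}(G(0)H(0))<1$, then the loop in
Fig.~\ref{fig:loop} is internally stable.
\end{theorem}

\begin{pf}
By Lemma~\ref{lem:T}, we must show that $T$ has no poles in $\Re s\geq0$.
By Lemma~\ref{lem:Z}, $K>0$ and $Z$ is PR. Hence $sT=Z^{-1}$ is PR, and
by (a), $T$ has no poles in $\Re s>0$.

At the origin, $T^{-1}=H^{-1}-G$ is analytic with the invertible value
$K$, so $T$ has no pole there.

Finally, let $\omega_0\neq0$ be real, where $j\omega_0$ may be a pole of
$G$. The matrix $Y$ is continuous at $j\omega_0$, and
$\He Y(j\omega_0)>0$ by \eqref{eq:axis} and \eqref{eq:inv}. By
\eqref{eq:Zaxis}, there is thus a $c>0$ such that
\[
c\|v\|^2\leq\Re[v^*Z(j\omega)v]\leq\|v\|\,\|Z(j\omega)v\|
\]
for all $v\in\mathbb{C}^m$ and all $\omega\neq\omega_0$ near $\omega_0$.
For these $\omega$,
\[
\|j\omega T(j\omega)\|=\|Z(j\omega)^{-1}\|\leq1/c .
\]
A rational matrix is unbounded along every approach to a pole, so
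$j\omega_0$ is not a pole of $T$. \hfill$\square$
\end{pf}

The converse, which \citet{GMP17} take from \citet{XPL10}, follows by
using \eqref{eq:key} in the other direction.

\begin{corollary}
Let $G$ be NI and $H$ be SNI, with $G(\infty)H(\infty)=0$ and
$H(\infty)\geq0$. The loop in Fig.~\ref{fig:loop} is internally stable if
and only if $\lambda_{\max}(G(0)H(0))<1$.
\end{corollary}

\begin{pf}
Sufficiency is Theorem~\ref{th:main}. Suppose that the loop is internally
stable. Then $T$ has no poles in $\Re s\geq0$, and
$T(\infty)=H(\infty)\geq0$. So $sT=Z^{-1}$ satisfies (a) and (c), and it
satisfies (b) by \eqref{eq:Zaxis} and \eqref{eq:inv}. Hence $sT$ is PR,
$Z$ is PR, and $K\geq0$ by Lemma~\ref{lem:Z}. Since $KT(0)=I$, we have
$K>0$, which is the DC gain condition. \hfill$\square$
\end{pf}

To illustrate the proof, take $G=1/(s^2+1)$ and $H=k/(s+1)$ with $k>0$.
Then
\[
Z=\frac1k+\frac{s}{s^2+1}+\Big(\frac1k-1\Big)\frac1s
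\]
is the impedance of a resistor, a parallel LC circuit and a capacitor in
series. The DC gain condition $k<1$ says that the last capacitance is
positive and finite.

\section*{Acknowledgment}

Several ingredients of the proof come from earlier work. Passing between
NI and PR matrices by a factor of $s$ is standard; see \citet{LP08},
\citet{XPL10} and, for non-proper systems, \citet{LX16}. Inverting a PR
function and adjusting a residue on the imaginary axis are classical
operations of network synthesis \citep{Bru31,AV73}. The treatment of the
nonzero imaginary-axis poles of $G$, through the invertibility of
$H(j\omega)$ and the sign of the imaginary part of $H^{-1}-G$, follows
the idea in the proof of Theorem~8 of \citet{KPR18}. What appears to be
new is the use of \eqref{eq:key} to exclude poles from the open right
half plane and to obtain the converse.

\end{document}
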